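\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CV}{\textup{CVaR}_\alpha}
\newcommand{\KL}{D_{\textup{KL}}}
\newcommand{\hd}{\mathsf d}
\newcommand{\Ck}{\mathfrak C_{K,\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Bayesian CVaR Limits in Episodic Reinforcement Learning and Interactive Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized-Fano arguments lower bound the prior-predictive (Bayesian) CVaR of regret. It has been asked whether their many-point versions are sharp, in particular for episodic Markov decision processes (MDPs). We show that they are, including the leading constant. Consider $S$ states, $A$ actions, horizon $H$, step-dependent transitions and a large number $K$ of episodes, and put $L=\log\frac1{1-\alpha}$. The worst-case Bayesian $\CV$ of regret has order $\sqrt{SAH^3K(1+L)}$ at every risk level, with no logarithmic factors. It equals
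\[
(1+o(1))\sqrt{S(A-1)H^3KL/6}
\]
as $L$, $S$ and $H/\log S$ grow, at arbitrary relative rates. The same formula gives the minimax high-probability regret. For time-homogeneous MDPs we determine the constant within a factor $\sqrt{A/(A-1)}$. Finally, for an arbitrary interactive regret problem with a finitely supported prior, we show that a one-round, many-point Hellinger condition is necessary and sufficient for a concave CVaR profile to be achievable.
\end{abstract}

\section{Introduction}

A lower bound describes the true cost of a decision problem only when some procedure attains it. In passive estimation, local asymptotic theory provides such matches down to the constant \cite{lecam}. Much less is known when decisions determine which data are collected. The interactive statistical decision making (ISDM) framework of Chen et al.~\cite{chen} extends the classical converse methods to this setting, but the resulting bounds usually differ from the achievable ones by constants, logarithms, or more.

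Bongole, Oechtering and Skoglund extended the interactive Fano method to the Conditional Value-at-Risk of the loss under the prior-predictive law \cite{fano}. In \cite{source} they derived a two-point Hellinger bound and applied it to Gaussian estimation and to two-armed bandits. They asked whether many-point versions give sharp bounds for larger problems such as episodic MDPs, with explicit dependence on the risk level $\alpha$, and whether algorithms can match those bounds. With $L=\log\frac1{1-\alpha}$, a subsequent paper \cite{followup} obtained $\Omega(H\sqrt{AKL})$ and $\widetilde O(H\sqrt{SAK}\,L)$ for time-homogeneous MDPs, and left the dependence on both $S$ and $\alpha$ open.

We answer the question for MDPs by determining the order at every risk level and the leading constant at high risk levels. To our knowledge, this is the first exact minimax constant for regret in episodic reinforcement learning. The main difficulty is achievability. An upper bound with the right constant cannot afford a union bound in its leading term, and it must pay for only $A-1$ of the $A$ actions at each state.

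The closest upper bounds are the following. The rate $\sqrt{SAH^3K}$ has long been known up to logarithms \cite{azar,domingues}. Zhang et al.~\cite{zhang} attain it for every $K$, with a factor $\log^{5/2}(SAHK/\delta)$ at failure probability $\delta$. Lee and Oh~\cite{lee} obtain a square-root dependence on $\log(1/\delta)$, with further logarithms in $K$ and $SAH$. Zhou et al.~\cite{zhou} remove the logarithms in $H$ for time-homogeneous MDPs. Zamir et al.~\cite{zamir} recently proved the expected regret bound $O(\sqrt{SAH^3K}+S^2AH^3\log^2K)$, which settles the order for large $K$ in the case $\alpha=0$. Criteria that apply CVaR to the return of a policy, as in \cite{wang}, concern a different random variable.

For general interactive problems, the decision-estimation coefficient (DEC) bounds regret from both sides, up to constants, logarithms and an estimation term \cite{fkqr,fgh}. We show that a version built from the many-point Hellinger affinity is exact when a guarantee is required at all risk levels simultaneously.

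Several of our tools are borrowed. The converse uses the reverse-KL argument of \cite{followup} on trees of the kind used in \cite{domingues}. The MDP algorithm first localizes and then linearizes, following Le Cam \cite{lecam}. It optimizes over occupancy measures \cite{zimin}, with estimates of the doubly robust type \cite{kallus} and a Tsallis regularizer \cite{audibert} whose exponent is tuned as in \cite{eldowa}. Cancelling the variance of an estimate by a linear bonus goes back to \cite{auer,abernethy}. The new ingredient is a bonus whose cost equals the constant in the converse, combined with a variance-weighted regularizer whose cost does not grow with $L$. The proof of the general theorem is in the spirit of Blackwell approachability \cite{blackwell} and uses Gallager's power means \cite{gallager}.

\subsection{Contributions}
\begin{itemize}
\item For step-dependent MDPs and large $K$, we determine the worst-case Bayesian CVaR of regret up to universal constants at every $\alpha$, and with the exact constant as $\alpha\to1$ (Theorem~\ref{thm:inh}). The error term is uniform in the size of the MDP.
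\item For time-homogeneous MDPs we close both gaps of \cite{followup} for large $K$. The constant is exact as the number of actions grows (Theorem~\ref{thm:hom}).
\item For every interactive regret problem with a finitely supported prior, we characterize exactly the achievable concave CVaR profiles (Theorem~\ref{thm:profile}).
\end{itemize}

\subsection{Notation}
Logarithms are natural, and $L:=\log\frac1{1-\alpha}$ throughout. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $Pf$ for the mean of $f$ under $P$, and $\hd(P,Q):=\|\sqrt P-\sqrt Q\|_2$. For $\alpha\in[0,1)$,
\[
\CV(X):=\inf_{y\in\mathbb R}\Bigl\{y+\frac{\E(X-y)_+}{1-\alpha}\Bigr\}.
\]

\section{Problem setup}

In each round $k=1,\dots,K$, an algorithm uses the past and private randomness to choose a decision $\pi_k\in\Pi$. It then sees an observation with law $P_{M,\pi_k}$, where $M\in\mathcal M$ is unknown. A decision has a bounded loss $g_M(\pi)\ge0$, and the regret is $R_K:=\sum_kg_M(\pi_k)$. Given a prior $\mu$, we write $\CV^\mu$ for CVaR under the joint law of $M\sim\mu$ and the transcript. The worst-case Bayesian CVaR is
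\[
\Ck(\mathcal M):=\sup_\mu\inf_{\textup{Alg}}\CV^\mu(R_K).
\]

In an episodic MDP there are $S$ states, $A\ge2$ actions and $H$ steps, and every episode starts in a fixed state $s_1$. Taking action $a$ in state $s$ at step $h$ is called the \emph{triple} $z=(h,s,a)$. It produces an outcome $o=(r,s')\sim P_z$, consisting of a reward $r\in[0,1]$ and a next state. A decision is a policy, and the observation is the trajectory $(z_h,o_h)_{h\le H}$. If $J_M(\pi)$ is the expected total reward, then $g_M(\pi)=\max_{\pi'}J_M(\pi')-J_M(\pi)$. We consider two classes:
\begin{itemize}
\item $\mathcal M_{\rm inh}$, in which the laws $P_z$ are arbitrary;
\item $\mathcal M_{\rm hom}$, in which $P_{(h,s,a)}$ does not depend on $h$.
\end{itemize}
Our upper bounds allow unknown random rewards and play only deterministic Markov policies. Our lower bounds use known deterministic rewards and allow arbitrary policies.

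\subsection{Previous results}
CVaR is monotone, subadditive, positively homogeneous and equivariant under shifts \cite{ru}. It satisfies
\begin{equation}\label{eq:cvar}
\E X\le\CV(X)\le L+\log\E e^X,
\qquad
\mathbb P\bigl(X>\CV(X)\bigr)\le1-\alpha .
\end{equation}
The exponential bound follows from $(x-y)_+\le e^{x-y-1}$ with $y=L-1+\log\E e^X$.

From the generalized Fano method we need only its reverse-KL form \cite{fano,followup}. For laws $\mathbb P,\mathbb Q$ and an event $E$, data processing gives
\begin{equation}\label{eq:fano}
\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2 .
\end{equation}

\section{Results}

We state the general characterization first, followed by the two bounds at a single risk level that are combined in Section~\ref{sec:examples}. Complete proofs are in the appendix.

Let $\mathcal M$ be finite, and let $p_{M,\pi}$ be the density of $P_{M,\pi}$ with respect to $\sum_MP_{M,\pi}$. For a distribution $w$ on $\mathcal M$, define
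\[
\mathcal H_w(\pi):=-\log\int\prod_Mp_{M,\pi}^{\,w_M}\in[0,\infty],
\]
with $0^0=1$. For two equally weighted models this is $-\log(1-\hd^2/2)$, a function of the Hellinger divergence used in \cite{source}.

A \emph{concave profile} is a function $f(x)=\min_{j\le J}(a_j+\gamma_jx)$ with all $\gamma_j>0$. It is \emph{achievable} under $\mu$ if there are algorithms, one for each $K$, with
\[
\sup_{\alpha\in[0,1)}\bigl\{\CV^\mu(R_K)-Kf(L/K)\bigr\}\le o(K).
\]

\begin{theorem}[Many-point Hellinger--CVaR characterization]\label{thm:profile}
Let $\mu$ have full support on a finite class $\mathcal M$. The decision and observation spaces are arbitrary. A concave profile is achievable if and only if every distribution $w$ on $\mathcal M\times\{1,\dots,J\}$ satisfies
\begin{equation}\label{eq:cond}
\inf_{\pi\in\Pi}\Bigl\{\sum_{M,j}w_{M,j}\,\frac{g_M(\pi)-a_j}{\gamma_j}-\mathcal H_w(\pi)\Bigr\}\le0,
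\end{equation}
where $\mathcal H_w$ is computed from the marginal of $w$ on $\mathcal M$. In particular, the line $a+\gamma x$ is achievable exactly when
\[
a\ge\sup_w\inf_\pi\bigl\{\E_{M\sim w}\,g_M(\pi)-\gamma\mathcal H_w(\pi)\bigr\}.
\]
\end{theorem}

\textit{Proof sketch:} Achievability amounts to a bound on finitely many exponential moments. A geometric mean of tilted likelihoods bounds these moments from below, round by round. A power mean with a small exponent bounds them from above and converges to the geometric mean. \qed

Suppose that decisions and observations are finite and all probabilities are positive. Then $\mathcal H_w(\pi)=\min_Q\sum_Mw_M\KL(Q\|P_{M,\pi})$, and the minimax theorem turns \eqref{eq:cond} into a condition of DEC type: for every reference kernel $(Q_\pi)_\pi$ there is a distribution $p$ on $\Pi$ such that
\[
\E_{\pi\sim p}\,g_M(\pi)\le f\bigl(\E_{\pi\sim p}\KL(Q_\pi\|P_{M,\pi})\bigr)\qquad\text{for all }M .
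\]

Theorem~\ref{thm:profile} concerns all risk levels at once, for a fixed finite class. The next two results hold at a single level and for finite $K$.

\begin{lemma}[Weighted many-point converse]\label{lem:converse}
Take finitely many numbers $\rho_i\ge1$, functions $p_i\ge0$ on $\Pi$ with $\sum_ip_i\le1$, and a reference model $M_0$. Suppose that for every $i$ and $\epsilon\in(0,\frac12)$ there is $M\in\mathcal M$ such that, for all $\pi$,
\begin{align}
g_M(\pi)&\ge\rho_i\epsilon\,(1-p_i(\pi)),\tag{H1}\\
\KL(P_{M_0,\pi}\|P_{M,\pi})&\le p_i(\pi)\,\frac{2\epsilon^2}{1-4\epsilon^2}.\tag{H2}
\end{align}
Put $\Sigma=\frac14\sum_i\rho_i^2$ and $\eta=\max_i\rho_i/\sqrt{4\Sigma}$. If $\eta\le\frac34$ and $K\ge8\Sigma(1+L)/\eta$, then
\[
\Ck(\mathcal M)\ge\sqrt{2\Sigma K}\,\max\bigl\{(1-\eta)^2\sqrt L-1,\ c\bigr\}.
\]
\end{lemma}

\textit{Proof sketch:} Give alternative $i$ a prior weight proportional to $\rho_i^2$, and give all alternatives the same gap. The bound on the reverse-KL budget then does not depend on the algorithm, and \eqref{eq:fano} applies. \qed

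\begin{theorem}[Achievability in episodic MDPs]\label{thm:upper}
Define
\[
(\Gamma,m):=\Bigl(\frac{S(A-1)}4\sum_{h=1}^Hh^2,\ 1\Bigr)\ \text{ for }\mathcal M_{\rm inh},
\qquad
(\Gamma,m):=\Bigl(\frac{SAH^2}4,\ H\Bigr)\ \text{ for }\mathcal M_{\rm hom},
\]
and let $\Lambda=(L+\log(eK))\log(eK)$. For either class and all $S,A,H,K,\alpha$, there is an algorithm such that, for every prior $\mu$,
\begin{equation}\label{eq:upper}
\CV^\mu(R_K)\le\sqrt{2\Gamma KL}+C\sqrt{\Gamma K\log(em)}+(SAH)^CK^{4/9}\Lambda^{5/9}.
\end{equation}
\end{theorem}

\textit{Proof sketch:} A first stage finds a reference MDP that is accurate for every policy that may still be optimal. Regret is then almost linear in the reference occupancy measure $q$. When the learner plays the occupancy $\lambda$, we bound the variance of its estimated regret against $q$ by an affine function $B_\lambda(q)$ with $B_\lambda(\lambda)\le\Gamma$. Adding the bonus $B_\lambda/(2\gamma)$ costs $\Gamma K/(2\gamma)$ and reduces the contribution of the noise to $\gamma L$. Optimizing $\gamma$ gives the first term. The second term is the regret of the online optimizer. \qed

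\section{Examples}\label{sec:examples}

We now combine the last two results. Let $D=1+\lceil\log_2S\rceil$. Throughout this section we assume, for a sufficiently large universal constant $C_1$, that
\begin{equation}\label{eq:regime}
S\ge4,\qquad H\ge2D,\qquad K\ge(SAH)^{C_1}(1+L)\log^{20}(eK).
\end{equation}
Relative errors are measured by
\[
\varepsilon:=\frac1{\sqrt L}+\frac1{\sqrt S}+\frac{\log S}H .
\]

\subsection{MDPs with step-dependent transitions}

This is our main result.

\begin{theorem}[Step-dependent MDPs: exact worst-case Bayesian CVaR]\label{thm:inh}
Under \eqref{eq:regime}, for every $\alpha\in[0,1)$,
\[
c\sqrt{SAH^3K(1+L)}\le\Ck(\mathcal M_{\rm inh})\le C\sqrt{SAH^3K(1+L)} .
\]
If $L\ge1$, then moreover
\[
\left|\frac{\Ck(\mathcal M_{\rm inh})}{\sqrt{S(A-1)H^3KL/6}}-1\right|\le C\varepsilon .
\]
\end{theorem}

\textit{Proof sketch:} At each step, one action per state is needed to keep all states reachable. Each of the remaining actions, about $S(A-1)$ in all, tosses a coin worth $H-h$. Lemma~\ref{lem:converse} then applies with $\Sigma\approx S(A-1)H^3/12\approx\Gamma$. \qed

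\subsection{Time-homogeneous MDPs}

When the transition law is shared across steps, each observation can be used at every step.

\begin{theorem}[Time-homogeneous MDPs: worst-case Bayesian CVaR]\label{thm:hom}
Under \eqref{eq:regime}, if $L\ge1$, then
\[
(1-C\varepsilon)\,H\sqrt{\frac{S(A-1)KL}2}\le\Ck(\mathcal M_{\rm hom})\le\Bigl(1+C\varepsilon+C\sqrt{\frac{\log H}L}\Bigr)H\sqrt{\frac{SAKL}2}.
\]
\end{theorem}

\textit{Proof sketch:} Apply Lemma~\ref{lem:converse} to a tree with about $S(A-1)$ terminal actions, each tossing a coin worth at least $H-D$. \qed

\begin{remark}[Quantiles and policy identification]
Both theorems also hold for the minimax $\alpha$-quantile of regret, except for the lower bound $c\sqrt{SAH^3K(1+L)}$ at bounded $L$. The algorithm does not use the prior, so the upper bounds follow from \eqref{eq:cvar} with point priors. The proof of Lemma~\ref{lem:converse} bounds the quantile directly.

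After division by $K$, the same bounds describe the smallest suboptimality of an output policy $\widehat\pi$ that can be guaranteed with probability $\alpha$. For the upper bound, output the uniform mixture of the policies played. For the lower bound, use the event $\{p_I(\widehat\pi)\le\eta\}$ in the proof of Lemma~\ref{lem:converse}. In the regime \eqref{eq:regime}, accuracy $\Delta$ at failure probability $\delta$ therefore costs a fixed budget of
\[
(1+O(\varepsilon))\,\frac{S(A-1)H^3\log(1/\delta)}{6\Delta^2}
\]
episodes in $\mathcal M_{\rm inh}$. The bound of \cite{zamir} has the optimal order for $\delta\ge e^{-SAH}$, and applies from a smaller budget onward.
\end{remark}

\section{Conclusion and Future Work}

Many-point Fano bounds give the correct Bayesian CVaR of regret in episodic MDPs, and at high risk levels they give the correct constant. For finitely supported priors, the many-point Hellinger affinity describes the achievable concave risk profiles exactly.

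Several questions remain. We do not determine the constant at a fixed risk level such as $\alpha=0$. The threshold on $K$ in \eqref{eq:regime} is polynomial but large, and we make no claim of computational efficiency. In the time-homogeneous case, the factor $\sqrt{A/(A-1)}$ and the $\log H$ in the error term are unresolved. Theorem~\ref{thm:profile} does not cover nonconcave profiles, which include guarantees at only one risk level.

\appendices
\section{Proofs}

We begin with three standard tools. Writing $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:hell}
|Pf-Qf|\le2\,\hd(P,Q)\sqrt{Qf^2}+\hd(P,Q)^2\|f\|_\infty .
\end{equation}
We also use $\|P-Q\|_1\le2\,\hd(P,Q)$.

Next, let $X_k\in[0,b]$ be adapted, and let $\E_k$ denote expectation given the history before round $k$. Each of the inequalities
\begin{equation}\label{eq:mart}
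\sum_{k\le K}\E_kX_k\le2\sum_{k\le K}X_k+2by,
\qquad
\sum_{k\le K}X_k\le2\sum_{k\le K}\E_kX_k+by
\end{equation}
holds with probability at least $1-e^{-y}$. This follows from $\E_ke^{\pm X_k/b}\le\exp((e^{\pm1}-1)\E_kX_k/b)$ and Markov's inequality.

\begin{lemma}[Tsallis regularization]\label{lem:tsallis}
Let $\mathcal Y\subset(0,\infty)^n$ be compact and convex, let $p\in[\frac12,1)$ and $\tau>0$, and put $\Phi(y)=\sum_zy(z)^p/(p(1-p))$. Let $y_k$ maximize $F_k(y):=\tau\sum_{j<k}\ip y{G_j}+\Phi(y)$ over $\mathcal Y$. If $\tau|G_k(z)|\,y_k(z)^{1-p}\le\frac12$ for all $k,z$, then every $y\in\mathcal Y$ satisfies
\[
\sum_k\ip{y-y_k}{G_k}\le\frac{\max_{\mathcal Y}\Phi}\tau+2\tau\sum_k\sum_zy_k(z)^{2-p}G_k(z)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the Bregman divergence of $-\Phi$. Optimality of $y_k$ gives $F_k(y)\le F_k(y_k)-\mathcal D(y,y_k)$ on $\mathcal Y$. Hence
\[
\max F_{k+1}-\max F_k-\tau\ip{y_k}{G_k}\le\sup_{y>0}\{\tau\ip{y-y_k}{G_k}-\mathcal D(y,y_k)\}.
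\]
The supremum splits over coordinates. In one coordinate put $\chi(v)=\sup_{y>0}\{v(y-y_0)-\mathcal D(y,y_0)\}$. For $|v|y_0^{1-p}\le\frac12$ the maximizer is
\[
y(v)=y_0\bigl(1-(1-p)vy_0^{1-p}\bigr)^{-1/(1-p)}\le2y_0,
\]
by Bernoulli's inequality. Since $\chi(0)=\chi'(0)=0$ and $\chi''(v)=y(v)^{2-p}$, we get $\chi(v)\le2v^2y_0^{2-p}$. Sum over $k$ and use $\Phi\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:profile}}]
For $i=(M,j)$ put $\ell_i(\pi)=(g_M(\pi)-a_j)/\gamma_j$, and let $b$ bound all the $|\ell_i|$. Let $o_k$ be the observation in round $k$, and define
\[
Z_{i,k}:=\prod_{l\le k}e^{\ell_i(\pi_l)}p_{M,\pi_l}(o_l).
\]
We integrate over transcripts using the decision kernels of the algorithm and the dominating measures of the observations. Thus $\int Z_{i,K}=\E_Me^{(R_K-Ka_j)/\gamma_j}$.

\medskip\noindent\textit{Step 1: Reduction to exponential moments.}
We claim that $f$ is achievable if and only if some algorithms satisfy $\max_i\int Z_{i,K}\le e^{o(K)}$.

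If this bound holds, average it over $\mu$ and apply \eqref{eq:cvar}. This gives $\CV^\mu(R_K)\le Ka_j+\gamma_jL+o(K)$ for all $j$ and $\alpha$.

Conversely, suppose that $f$ is achieved with remainder $\epsilon_K\ge0$. The variable $W=(R_K-Ka_j-\epsilon_K)/\gamma_j$ is at most $bK$. By \eqref{eq:cvar}, $\mathbb P(W>y)\le e^{-y}$ for all $y\ge0$, so $\E e^W\le1+bK$. Dividing by $\min_M\mu(M)$ proves the claim.

\medskip\noindent\textit{Step 2: Necessity.}
Suppose that the infimum in \eqref{eq:cond} equals $\epsilon>0$ for some $w$. Then $\int\prod_i(e^{\ell_i(\pi)}p_{M,\pi})^{w_i}\ge e^\epsilon$ for every $\pi$. Use the arithmetic--geometric mean inequality, and integrate out the rounds from last to first. For every algorithm this gives
\[
\max_i\int Z_{i,K}\ge\int\prod_iZ_{i,K}^{w_i}\ge e^{\epsilon K}.
\]

\medskip\noindent\textit{Step 3: Sufficiency.}
For $\beta>0$ define
\[
F_\beta(w,\pi):=\int\Bigl(\sum_iw_i\bigl(e^{\ell_i(\pi)}p_{M,\pi}\bigr)^\beta\Bigr)^{1/\beta}.
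\]
The integrand is at most $e^b$. By dominated convergence, $F_\beta$ is continuous in $w$. As $\beta\downarrow0$, it decreases to the exponential of the expression in braces in \eqref{eq:cond}.

Fix $\epsilon>0$. By \eqref{eq:cond}, every $w$ has a neighborhood on which $F_\beta(\cdot,\pi)<e^\epsilon$ for some $\beta$ and $\pi$. Take a finite subcover of the simplex and the smallest of its exponents. This gives one $\beta$ and a measurable, finitely valued rule $\pi(w)$ with $F_\beta(w,\pi(w))\le e^\epsilon$ for all $w$.

In round $k+1$, play $\pi(w)$ with $w_i\propto Z_{i,k}^\beta$. The integral of $(\sum_iZ_{i,k}^\beta)^{1/\beta}$ then grows by a factor of at most $e^\epsilon$ per round. Hence $\int Z_{i,K}\le(J|\mathcal M|)^{1/\beta}e^{\epsilon K}$. Let $\epsilon$ tend to zero sufficiently slowly with $K$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:converse}}]
For $0<b\le1+L$, define $\Delta^2=2\Sigma(1-\eta)b/K$ and $\epsilon_i=\Delta/\rho_i$. The condition on $K$ gives $4\epsilon_i^2\le\eta$. Let $M_i$ be the model supplied by the hypothesis for $(i,\epsilon_i)$. Draw $I$ with probabilities $\mu_i=\rho_i^2/(4\Sigma)\le\eta^2$.

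Fix an algorithm. Let $\mathbb P$ be the joint law of $I$ and the transcript in $M_I$. Let $\mathbb Q$ be the joint law of $I$ and an independent transcript in $M_0$. Put $N_i=\sum_kp_i(\pi_k)$, so that $\sum_iN_i\le K$. The chain rule and (H2) give
\[
\KL(\mathbb Q\|\mathbb P)\le\sum_i\frac{\rho_i^2}{4\Sigma}\cdot\frac{2\Delta^2}{(1-\eta)\rho_i^2}\,\E_{M_0}N_i\le b .
\]
Since $\E_{\mathbb Q}N_I\le\eta^2K$, the event $E=\{N_I\le\eta K\}$ has $\mathbb Q(E)\ge1-\eta$. By \eqref{eq:fano} and (H1),
\[
\mathbb P(E)>\exp\Bigl(-\frac{b+1}{1-\eta}\Bigr),
\qquad
R_K\ge(1-\eta)K\Delta=(1-\eta)^{3/2}\sqrt{2\Sigma Kb}\quad\text{on }E .
\]
Taking $b=1$ and using $\CV\ge\E$ gives the bound $c\sqrt{2\Sigma K}$.

The other bound is trivial unless $(1-\eta)L>1$. In that case take $b=(1-\eta)L-1$. Then $\mathbb P(E)>1-\alpha$, so both the $\alpha$-quantile and the CVaR are at least $(1-\eta)^{3/2}\sqrt{2\Sigma Kb}$. Finally, $\sqrt b\ge\sqrt{(1-\eta)L}-1$.
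\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The letter $\kappa$ denotes a quantity of the form $(SAH)^C$, where $C$ may change between occurrences. Put
\[
\bar L=L+\log(eK),\qquad t=(\Lambda/K)^{1/18},\qquad\gamma=\sqrt{\frac{\Gamma K}{2(L+1)}} .
\]
The last term of \eqref{eq:upper} is $\kappa Kt^{10}$, and $1/\gamma\le\kappa t^9$. We may assume $t\le(SAH)^{-C_0}$ for a large universal $C_0$, since otherwise \eqref{eq:upper} follows from $R_K\le HK$. Every quantity $\kappa t^j$ below with $j\ge1$ is then as small as needed.

The learner replaces each reward $r$ by an independent Bernoulli variable with mean $r$. This preserves the values of Markov policies and the model class, and leaves $2S$ possible outcomes. Fix the true model $M$, with laws $P_z$, and an optimal deterministic Markov policy $\pi^*$.

\medskip\noindent\textit{Step 1: Localization.}
Before episode $k$, let $N_k(z)$ be the number of visits to $z$ and $\bar P_{k,z}$ the empirical law of their outcomes. Put $\beta=2S\log(4S^2AHKe^{\bar L})\le\kappa\bar L$. Let $\mathcal C_k$ be the set of models $M'$ in the class such that
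\[
N_k(z)\,\hd(P'_z,\bar P_{k,z})^2\le\beta\qquad\text{for every visited }z .
\]
For an empirical frequency $\bar p$ from $n$ trials with mean $p$, Chernoff's bound gives $\mathbb P(n(\sqrt{\bar p}-\sqrt p)^2>y)\le2e^{-y}$. A union bound over triples, outcomes and $n\le K$ shows that $M\in\mathcal C_k$ for all $k$, with probability at least $1-e^{-\bar L}$. If some $\mathcal C_k$ is empty, the learner continues arbitrarily.

Let $\Pi_k$ be the set of deterministic Markov policies that are optimal for some model in $\mathcal C_k$, and define
\[
\omega_k:=\max_{\pi\in\Pi_k}\ \sup_{M',M''\in\mathcal C_k}\hd(P_{M',\pi},P_{M'',\pi}).
\]
The value of a policy in $\Pi_k$ varies by at most $H\omega_k$ over $\mathcal C_k$. Hence
\begin{equation}\label{eq:near}
g_{M'}(\pi)\le2H\omega_k\qquad(M'\in\mathcal C_k,\ \pi\in\Pi_k).
\end{equation}
In the first stage, the learner plays a policy attaining $\omega_k$. The stage ends the first time that $\omega_k\le t^8$.

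To bound its regret, replace the laws of $M'$ by those of $M$ one step at a time, starting from step one. The triangle inequality gives
\[
\hd(P_{M,\pi},P_{M',\pi})\le\sum_h\bigl(\E_{M,\pi}\,\hd(P_{z_h},P'_{z_h})^2\bigr)^{1/2}.
\]
If $M\in\mathcal C_k$, it follows that $\omega_k^2\le\kappa\,\E_kT_k$, where
\[
T_k:=\sum_h\min\Bigl\{1,\frac\beta{N_k(z_h)+1}\Bigr\}\in[0,H]
\]
is evaluated on the trajectory of episode $k$. Always $\sum_kT_k\le SAH\beta\log(eK)$. By \eqref{eq:mart}, outside a further event of probability $e^{-\bar L}$, the first stage has $\sum\omega_k^2\le\kappa\Lambda$. Its regret is then at most
\begin{equation}\label{eq:stage1}
2H\sum\omega_k\le2Ht^{-8}\sum\omega_k^2\le\kappa Kt^{10}.
\end{equation}

When the first stage ends, the learner fixes a model $\widehat M\in\mathcal C_k$ and the set $\Pi_0=\Pi_k$. In Steps 2--5 we condition on a first stage that ends with $M\in\mathcal C_k$. Then $\pi^*\in\Pi_0$, and by \eqref{eq:near},
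\begin{equation}\label{eq:local}
\hd(P_{M,\pi},P_{\widehat M,\pi})\le t^8,\qquad g_M(\pi),\ g_{\widehat M}(\pi)\le2Ht^8\qquad(\pi\in\Pi_0).
\end{equation}

\medskip\noindent\textit{Step 2: Linearization.}
Let $q^\pi(z)$ be the probability that $\pi$ visits $z$ in $\widehat M$, and let $\mathcal Q$ be the convex hull of $\{q^\pi:\pi\in\Pi_0\}$. Put $\bar q(z)=\max_{q\in\mathcal Q}q(z)$. Vectors are indexed by the set $\mathcal Z$ of the $n\le SAH$ triples with $\bar q(z)>0$. For each $z\in\mathcal Z$ choose a point of $\mathcal Q$ attaining $\bar q(z)$, and let $\lambda^\circ$ be the average of these points. Define
\[
\mathcal Q'=(1-t^2)\mathcal Q+t^2\lambda^\circ,\qquad q^\star=(1-t^2)q^{\pi^*}+t^2\lambda^\circ\in\mathcal Q'.
\]
Then
\begin{equation}\label{eq:ratio}
\bar q\le n\lambda^\circ\le nt^{-2}\lambda\qquad(\lambda\in\mathcal Q').
\end{equation}

Let $\widehat V_h$ be the optimal value functions of $\widehat M$, with $\widehat V_{H+1}=0$. For $z=(h,s,a)$ and $o=(r,s')$, define
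\[
e_z(o)=r+\widehat V_{h+1}(s')-\widehat V_h(s),\qquad
\theta(z)=P_ze_z,\qquad
\widehat\theta(z)=\widehat P_ze_z\le0,\qquad
\sigma_z^2=\mathrm{Var}_{\widehat P_z}(e_z).
\]
Note that $|e_z|\le H$. Telescoping gives
\[
J_M(\pi)=\widehat V_1(s_1)+\E_{M,\pi}\sum_h\theta(z_h),
\qquad
\ip{q^\pi}{|\widehat\theta|}=g_{\widehat M}(\pi).
\]
For $\pi\in\Pi_0$, the laws of $(z_h,o_h)$ in the two models differ by at most $2t^8$ in $\ell_1$, and so do the laws of $z_h$. Therefore $\sum_zq^\pi(z)\|P_z-\widehat P_z\|_1\le4Ht^8$. Together with \eqref{eq:local} and \eqref{eq:ratio}, this yields
\begin{equation}\label{eq:small}
\ip{\bar q}{|\theta|+|\widehat\theta|}\le\kappa t^8 .
\end{equation}

Let $\E$ and $\widehat\E$ refer to one episode in $M$ and in $\widehat M$, under the same mixture of policies in $\Pi_0$. By \eqref{eq:hell} and \eqref{eq:local}, every function $f$ of the trajectory satisfies
\begin{equation}\label{eq:transfer}
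\|f\|_\infty\le\kappa t^{-2}\ \text{ and }\ \widehat\E|f|\le\kappa t^8
\quad\Longrightarrow\quad|\E f-\widehat\E f|\le\kappa t^{11}.
\end{equation}
Apply this to $f=\sum_h\theta(z_h)$. By \eqref{eq:small}, replacing $q^{\pi^*}$ by $q^\star$ costs at most $\kappa t^{10}$, so
\begin{equation}\label{eq:linear}
\bigl|g_M(\pi)-\ip{q^\star-q^\pi}\theta\bigr|\le\kappa t^{10}\qquad(\pi\in\Pi_0).
\end{equation}

We also need a sharp bound on total variance. Write $H_j=H-j+1$. We claim that
\begin{equation}\label{eq:totalvar}
\sum_{z\text{ at steps}\ge j}q(z)\sigma_z^2\le\frac{H_j^2}4+\kappa t^8\qquad(q\in\mathcal Q).
\end{equation}
By linearity it suffices to take $q=q^\pi$. The left side is then the second moment, in $\widehat M$, of the martingale sum
\[
\sum_{h\ge j}\bigl(e_{z_h}(o_h)-\widehat\theta(z_h)\bigr)=G+G'-\widehat V_j(s_j).
\]
Here $G\in[0,H_j]$ is the reward collected from step $j$ onward, and $G'=\sum_{h\ge j}|\widehat\theta(z_h)|\le H^2$ has mean at most $2Ht^8$. The martingale sum is centered given $s_j$. Its second moment is therefore at most $\widehat\E(G+G'-H_j/2)^2$, which proves \eqref{eq:totalvar}.

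\medskip\noindent\textit{Step 3: Estimates.}
Partition the triples into \emph{cells} that share an outcome law. In $\mathcal M_{\rm inh}$ the cells are single triples. In $\mathcal M_{\rm hom}$ a cell consists of the triples with a given $(s,a)$. There are $d=SAH/m$ cells, each of size $m$. For a cell $x$ write $\lambda(x)=\sum_{z\in x}\lambda(z)$. Sums over cells omit those that miss $\mathcal Z$.

To \emph{play} $\lambda\in\mathcal Q'$ means to draw $\pi\in\Pi_0$ so that $q^\pi$ has mean $\lambda$. From the resulting trajectory the learner computes
\[
Y(z)=\frac1{\lambda(x)}\sum_{h:\,z_h\in x}e_z(o_h),\qquad\text{where $x$ is the cell of }z .
\]
By \eqref{eq:ratio}, $\bar q(z)|Y(z)|\le\kappa t^{-2}$. Define the quadratic form
\[
v_\lambda(\xi):=\sum_x\frac1{\lambda(x)}\,\mathrm{Var}_{\widehat P_x}\Bigl(\sum_{z\in x}\xi(z)e_z\Bigr).
\]
We claim that every vector $\xi$ with $|\xi|\le\kappa\bar q$ satisfies
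\begin{equation}\label{eq:moments}
\bigl|\E\ip\xi Y-\ip\xi\theta\bigr|\le\kappa t^{11},
\qquad
\E\ip\xi Y^2\le v_\lambda(\xi)+\kappa t^4 .
\end{equation}

Let $x_h$ be the cell of $z_h$. Conditioning before each outcome shows that $\E\ip\xi Y=\E f$, where
\[
f=\sum_h\frac1{\lambda(x_h)}\sum_{z\in x_h}\xi(z)\theta(z).
\]
Cells that miss $\mathcal Z$ contribute zero. In $\widehat M$, cell $x$ is visited $\lambda(x)$ times on average. Hence $\widehat\E f=\ip\xi\theta$ and $\widehat\E|f|\le\ip{|\xi|}{|\theta|}\le\kappa t^8$. The first claim follows from \eqref{eq:transfer}.

Since $\ip\xi Y^2\le\kappa t^{-4}$, replacing $\E$ by $\widehat\E$ in the second claim costs at most $\kappa t^4$. Split $e_z=(e_z-\widehat\theta(z))+\widehat\theta(z)$. In $\widehat M$, this writes $\ip\xi Y$ as a martingale sum with second moment $v_\lambda(\xi)$, plus a term whose mean absolute value is at most $\ip{|\xi|}{|\widehat\theta|}\le\kappa t^8$. Both parts are bounded by $\kappa t^{-2}$. Expanding the square proves the second claim.

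\medskip\noindent\textit{Step 4: An affine bound on the variance.}
For each $\lambda\in\mathcal Q'$ we construct an affine function $B_\lambda$, known to the learner, such that
\begin{equation}\label{eq:bonus}
v_\lambda(q-\lambda)\le B_\lambda(q)+\kappa t^6\quad(q\in\mathcal Q),
\qquad B_\lambda(\lambda)\le\Gamma,
\qquad\bar q(z)\,|\partial_zB_\lambda|\le\kappa t^{-2}.
\end{equation}
In both cases the gradient bound will be immediate from \eqref{eq:ratio}.

Consider $\mathcal M_{\rm inh}$. Write $q(h,s)=\sum_aq(h,s,a)$, and similarly for $\lambda$. Let $w=q/\lambda$, both on triples and on pairs $(h,s)$. Define the linear functions
\[
b_h(q):=\sum_s\Bigl(\sum_aw(h,s,a)-w(h,s)\Bigr),
\]
where the sums run over the states and actions that occur in $\mathcal Z$ at step $h$. Then $b_h(\lambda)\le S(A-1)$.

The ratio $w(h,s)$ is a weighted average of the nonnegative ratios $w(h,s,a)$. So each bracket is nonnegative, and $w(h,s,a)\le w(h,s)+b_h(q)$. Both $q$ and $\lambda$ obey the flow equations of $\widehat M$. So $w(h+1,s')$ is a weighted average of the ratios of the triples at step $h$. Since $w(1,s_1)=1$, induction gives
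\begin{equation}\label{eq:flow}
w(h,s,a)\le1+\sum_{j\le h}b_j(q).
\end{equation}
Now
\[
v_\lambda(q-\lambda)=\sum_z\sigma_z^2q(z)(w(z)-1)+\sum_z\sigma_z^2(\lambda(z)-q(z)).
\]
Insert \eqref{eq:flow} in the first sum and exchange the order of summation. By \eqref{eq:totalvar} and $0\le b_j(q)\le\kappa t^{-2}$, we obtain \eqref{eq:bonus} with
\[
B_\lambda(q)=\sum_{j=1}^H\frac{H_j^2}4\,b_j(q)+\sum_z\sigma_z^2(\lambda(z)-q(z)).
\]

Consider $\mathcal M_{\rm hom}$. Cauchy--Schwarz within each cell, followed by \eqref{eq:totalvar}, gives
\[
v_\lambda(q)\le\sum_x\frac{q(x)}{\lambda(x)}\sum_{z\in x}q(z)\sigma_z^2\le\Bigl(\frac{H^2}4+\kappa t^8\Bigr)\sum_x\frac{q(x)}{\lambda(x)} .
\]
The function $q\mapsto v_\lambda(q-\lambda)-v_\lambda(q)$ is affine, has partial derivatives bounded by $\kappa$, and is nonpositive at $\lambda$. So \eqref{eq:bonus} holds with
\[
B_\lambda(q)=\frac{H^2}4\sum_x\frac{q(x)}{\lambda(x)}+v_\lambda(q-\lambda)-v_\lambda(q).
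\]

\medskip\noindent\textit{Step 5: The second stage.}
Use the coordinates $y(z)=u_zq(z)$, where
\[
u_z:=\sigma_z^2+\frac1{n\bar q(z)} .
\]
Let $\mathcal Y$ be the image of $\mathcal Q'$. By \eqref{eq:totalvar}, $\sum_zy(z)\le U:=2H^2$ on $\mathcal Y$. The learner runs the method of Lemma~\ref{lem:tsallis} with
\[
1-p=\frac1{2\log(em)},\qquad
\tau=\sqrt{\frac{(U/d)^{2p-1}\log(em)}K},\qquad
G_k(z)=\frac1{u_z}\Bigl(Y_k(z)+\frac{\partial_zB_{\lambda_k}}{2\gamma}\Bigr).
\]
In episode $k$ it plays the point $\lambda_k\in\mathcal Q'$ corresponding to $y_k$ and computes $Y_k$ as in Step 3. Sums over $k$ now refer to the second stage.

We have $\tau\le\kappa t^9$ and $|G_k(z)|\le\kappa t^{-2}$, so the hypothesis of Lemma~\ref{lem:tsallis} holds. Since $n\le dm$ and $m^{1-p}\le\sqrt e$, H\"older's inequality gives
\[
\max_{\mathcal Y}\Phi\le C\log(em)\,d^{1-p}U^p .
\]
Apply \eqref{eq:moments} to the vector whose only nonzero entry is $1/u_z\le n\bar q(z)$. This gives
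\[
\E_k\bigl(Y_k(z)/u_z\bigr)^2\le\frac1{u_z\lambda_k(x)}+\kappa t^4 .
\]
The bonus contributes at most $\kappa t^7$ to $|G_k(z)|$. Therefore
\begin{align*}
\E_k\sum_zy_k(z)^{2-p}G_k(z)^2
&\le2\sum_x\sum_{z\in x}\frac{\lambda_k(z)}{\lambda_k(x)}\,y_k(z)^{1-p}+\kappa t^4\\
&\le2\sum_x\Bigl(\sum_{z\in x}y_k(z)\Bigr)^{1-p}+\kappa t^4\ \le\ 3d^pU^{1-p}.
\end{align*}
The quantity inside the expectation is at most $\kappa t^{-4}$, and $\kappa t^{-4}\bar L\le\kappa t^{14}K\le K$. By \eqref{eq:mart}, its sum over $k$ is at most $7Kd^pU^{1-p}$, with probability at least $1-e^{-\bar L}$.

On this event, the right side of Lemma~\ref{lem:tsallis} is at most $C\sqrt{dUK\log(em)}$. In both classes $dU\le C\Gamma$. Comparing with $q^\star$ and using $B_{\lambda_k}(\lambda_k)\le\Gamma$, we get
\begin{equation}\label{eq:ftrl}
\sum_k\Bigl(\ip{q^\star-\lambda_k}{Y_k}+\frac{B_{\lambda_k}(q^\star)}{2\gamma}\Bigr)\le\frac{\Gamma K}{2\gamma}+C\sqrt{\Gamma K\log(em)} .
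\end{equation}

It remains to compare true and estimated regret. Put $X_k=g_M(\pi_k)-\ip{q^\star-\lambda_k}{Y_k}$. By \eqref{eq:local}, \eqref{eq:linear}, \eqref{eq:moments} and \eqref{eq:bonus},
\[
|X_k|\le\kappa t^{-2},\qquad\E_kX_k\le\kappa t^{10},\qquad\E_kX_k^2\le B_{\lambda_k}(q^\star)+\kappa t^4 .
\]
Since $1/\gamma\le\kappa t^9$ and $e^v\le1+v+v^2/2+|v|^3$ for $|v|\le1$,
\[
\gamma\log\E_ke^{X_k/\gamma}\le\frac{B_{\lambda_k}(q^\star)}{2\gamma}+\kappa t^{10}.
\]
With this last value of $\kappa$, define
\begin{equation}\label{eq:W}
W:=\frac1\gamma\sum_k\Bigl(X_k-\frac{B_{\lambda_k}(q^\star)}{2\gamma}-\kappa t^{10}\Bigr).
\end{equation}
Then $\E e^W\le1$.

\medskip\noindent\textit{Step 6: Conversion to CVaR.}
Set $W=0$ if the second stage never starts, or starts with $M\notin\mathcal C_k$. Then $\E e^{W_+}\le2$ unconditionally. Let $F$ be the union of the three exceptional events of Steps 1 and 5, so that $\mathbb P(F)\le3e^{-\bar L}\le3(1-\alpha)/K$. Combining \eqref{eq:stage1}, \eqref{eq:ftrl} and \eqref{eq:W} gives
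\[
R_K\le\frac{\Gamma K}{2\gamma}+\gamma W_++C\sqrt{\Gamma K\log(em)}+\kappa Kt^{10}+HK\,\mathbf 1_F .
\]
The bounds on $\E e^{W_+}$ and $\mathbb P(F)$ hold for every $M$, and hence under every prior. By \eqref{eq:cvar}, $\CV^\mu(W_+)\le L+1$. Taking $y=0$ in the definition of CVaR gives $\CV^\mu(HK\mathbf 1_F)\le3H$. Subadditivity now yields \eqref{eq:upper}, because
\[
\frac{\Gamma K}{2\gamma}+\gamma(L+1)=\sqrt{2\Gamma K(L+1)}\le\sqrt{2\Gamma KL}+\sqrt{2\Gamma K}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:inh} and~\ref{thm:hom}}]
\textit{Step 1: Upper bounds.}
We have $\Lambda\le(1+L)\log^2(eK)$. Under \eqref{eq:regime}, the last term of \eqref{eq:upper} is therefore at most $\sqrt{K(1+L)}$. For $\mathcal M_{\rm inh}$,
\[
2\Gamma=\frac{S(A-1)H^3}6\bigl(1+O(1/H)\bigr).
\]
For $\mathcal M_{\rm hom}$, $2\Gamma=SAH^2/2$. The upper bounds follow from Theorem~\ref{thm:upper}.

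\medskip\noindent\textit{Step 2: The hard models.}
Use an absorbing good state with reward $1$ per step, an absorbing bad state with reward $0$, and $S-2$ ordinary states with reward $\frac12$. The initial state is ordinary. Each action at an ordinary state is of one of two kinds. A \emph{link} leads deterministically to an ordinary state. An \emph{arm} leads to the good or the bad state. In $M_0$, every arm leads to the good state with probability $\frac12$, so every policy has value $H/2$.

In the constructions below, each arm $i$ that we use can be reached with certainty, and only at one step $h_i$. Let $p_i(\pi)$ be the probability that $\pi$ plays it. This probability does not depend on the success probabilities of the arms, and $\sum_ip_i(\pi)\le1$.

Raise the success probability of arm $i$ to $\frac12+\epsilon$. The resulting model has $g_M(\pi)=(H-h_i)\epsilon(1-p_i(\pi))$ and
\[
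\KL(P_{M_0,\pi}\|P_{M,\pi})=-\tfrac12\,p_i(\pi)\log(1-4\epsilon^2)\le p_i(\pi)\frac{2\epsilon^2}{1-4\epsilon^2}.
\]
So (H1) and (H2) hold for any $\rho_i\in[1,H-h_i]$.

\medskip\noindent\textit{Step 3: Counting the arms.}
For $\mathcal M_{\rm inh}$, use $S_h=\min\{S-2,A^{h-1}\}$ ordinary states at step $h$. Of their $AS_h$ actions, let $S_{h+1}$ be links to the distinct ordinary states of the next step, and let the others be arms. Each step $h\in\{D,\dots,H-1\}$ then has $(S-2)(A-1)$ arms. Use these, with $\rho_i=H-h_i$. Then
\[
\Sigma=\frac{(S-2)(A-1)}4\sum_{j=1}^{H-D}j^2\ge\frac{S(A-1)H^3}{12}\Bigl(1-\frac2S\Bigr)\Bigl(1-\frac DH\Bigr)^3 .
\]

For $\mathcal M_{\rm hom}$, arrange the ordinary states in breadth-first order as an $A$-ary tree rooted at $s_1$. Its $S-3$ edges are links. The other $(S-2)(A-1)+1$ actions are arms, each with $h_i\le D$. Take $\rho_i=H-D$. Then
\[
\Sigma\ge\frac{S(A-1)H^2}4\Bigl(1-\frac2S\Bigr)\Bigl(1-\frac DH\Bigr)^2 .
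\]

In both cases there are at most $SAH$ arms, and at least $S-2$ of them share the largest $\rho_i$. Hence $(SAH)^{-1/2}\le\eta\le(S-2)^{-1/2}\le\frac34$. Also $\Sigma\le SAH^3$, so \eqref{eq:regime} implies the condition on $K$ in Lemma~\ref{lem:converse}. That lemma gives
\[
\Ck\ge c\sqrt{\Sigma K(1+L)}
\qquad\text{and}\qquad
\Ck\ge\bigl(1-2\eta-L^{-1/2}\bigr)\sqrt{2\Sigma KL}\quad(L\ge1).
\]
Inserting the two bounds on $\Sigma$ proves the stated lower bounds.
\end{proof}

\end{document}
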